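# The sharp threshold for keystream recovery from partial Hadamard measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed encryption scheme of Yu embeds a secret keystream in a partial unitary sensing matrix. For a chosen plaintext with a flat spectrum, the ciphertext consists of $M$ noisy, randomly selected Walsh–Hadamard coefficients of a keystream of length $N=2^n$. We determine when these coefficients reveal a uniformly random keystream. Suppose that the plaintext-to-noise power ratio (PNR) tends to infinity at any rate, or that there is no noise. Then the threshold is

$$M^*=\frac{2N}{\min\{\log_2(1+\mathrm{PNR}),\ \sqrt{n\ln n}\}}.$$

For fixed $\varepsilon>0$, the optimal bit error rate tends to $1/2$ below $(1-\varepsilon)M^*$ and to $0$ above $(1+\varepsilon)M^*$. No fixed choice of rows gives a vanishing error rate below $(1-\varepsilon)M^*$. The first term of the minimum is Shannon's limit. The second is an arithmetic limit of the Hadamard matrix. In particular, noiseless recovery takes $(2+o(1))N/\sqrt{n\ln n}$ coefficients, whereas $(2+o(1))N/n$ unrestricted $\pm1$ measurements suffice. The results are information-theoretic and give no efficient attack.

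**Keywords:** All-or-nothing phenomenon, Compressed encryption, Hadamard matrix, Integer least squares, Ruzsa distance, Stable lattices

## 1 Introduction

Compressed sensing can serve as a cipher when the sensing matrix is secret [1, 2]. To make such a cipher fast, Yu [3] placed a bipolar keystream between two public unitary matrices and kept a random subset of the outputs. A chosen plaintext then turns keystream recovery into an underdetermined integer least-squares problem. The analysis in [3] appeals to the worst-case hardness of that problem and bounds the success probability of one suboptimal detector.

This leaves a more basic question open: how much of the keystream does the ciphertext contain? Equivalently, how many randomly selected Fourier coefficients determine a random Boolean function? Random-coding arguments are poorly suited to this question. When $M\ll N$, the measurement matrix contains only $o(N)$ random bits, while there are $2^N$ candidates.

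We answer the question, including the constant, for a uniform keystream, the flat-spectrum plaintext of [3], and $\mathrm{PNR}\to\infty$. Each measurement discloses

$$(1+o(1))\min\left\{\tfrac12\log_2(1+\mathrm{PNR}),\ \tfrac12\sqrt{n\ln n}\right\}$$

bits on average, until the $N$ bits are exhausted. Before that point, an individual keystream bit is essentially unpredictable. After it, an unbounded adversary recovers all but a vanishing fraction of the bits.

Section 2 collects tools and earlier results, and Section 3 defines the model. Section 4 bounds the leakage from above. Section 5 states the threshold theorem and the four propositions behind it, and Section 6 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Notations

Vectors of length $N=2^n$ are indexed by $\mathbb F_2^n$, and
$$\widehat v(\omega)=\sum_t(-1)^{\omega\cdot t}v_t=(\mathbf Wv)_\omega .$$
Logarithms, entropy $H$ and mutual information $I$ are in base 2. The nearest integer to $y$ is $[y]$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_p$ for the $L^p$ norm of a random one. A *$p$-random set* contains each element independently with probability $p$. The constant $C$ may change from line to line, and limits refer to $n\to\infty$.

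### 2.2 Tools

**Fact 1** [4, 5]. Consider an increasing, $\mathrm{GL}(n,2)$-invariant family of subsets of $\mathbb F_2^n\setminus\{0\}$. Let $\mu(p)$ be the probability that a $p$-random set belongs to it. Then $\mu'\ge n\mu(1-\mu)/C$. Hence $\int_0^1\mu(1-\mu)\,dp\le C/n$.

A lattice is *stable* if it has determinant 1 and all its sublattices have determinant at least 1.

**Fact 2** [6, 7]. Every lattice $\Gamma$ has a canonical chain $0=\Gamma_0\subset\dots\subset\Gamma_m=\Gamma$ of primitive sublattices, each preserved by all isometries of $\Gamma$. Each quotient $\Gamma_i/\Gamma_{i-1}$, realized by orthogonal projection, is $2^{\alpha_i}$ times a stable lattice, and $\alpha_1<\dots<\alpha_m$. A stable lattice of rank $d$ has covering radius at most $C\sqrt d$.

The last assertion is reduced to the slicing conjecture in [6, Section 6]. That conjecture is proved in [7].

**Fact 3** [8, 9]. Let $U,V,Z$ take values in a finite abelian group, with $Z$ independent of $(U,V)$. Then
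$$H(U+V)+H(Z)\le H(U+Z)+H(V-Z).\tag{1}$$
For independent $U\sim\mu$ and $V\sim\nu$, the *Ruzsa distance*
$$d(\mu,\nu)=H(U-V)-\tfrac12H(U)-\tfrac12H(V)$$
is nonnegative and symmetric, and it satisfies the triangle inequality. The entropy of a sum of $j$ independent copies of $Z$ is concave in $j$.

### 2.3 Prior works

Cambareri et al. [10] counted the Bernoulli sensing matrices that agree with a known plaintext–ciphertext pair. Cho and Yu [11] studied keystream recovery for sparse matrices.

With unrestricted $0/1$ or $\pm1$ rows, recovering a binary vector is the coin weighing problem. It takes $(2+o(1))N/\log N$ nonadaptive measurements [12, 13]. For matrices with independent entries, optimal errors and all-or-nothing transitions are known in several regimes [14, 15].

The closest result is due to Haghighatshoar, Abbe and Telatar [16]. They showed by polarization that $o(N)$ specially chosen, noiseless Hadamard rows preserve almost all the entropy of a discrete source. Their theorem gives no rate. Vershynin [17], Chen [18] and the preprint [19] ask how many complete Fourier levels determine a random Boolean function, which is the case of exact coefficients on a Hamming ball.

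### 2.4 Summary of contributions

Theorem 1 is a nonasymptotic leakage bound for every set of rows. Theorem 2 shows that random rows attain it asymptotically when $\mathrm{PNR}\to\infty$, and that the transition is all-or-nothing.

The proof rests on two new statements. One is an entropy inequality for the Fourier coefficients of an arbitrary random integer vector (Proposition 1). The other says that a smooth channel with affine symmetry conveys little about its input (Proposition 3).

Several ideas are borrowed:

- The combination of symmetry, sharp thresholds and an area identity comes from Kudekar et al. [20].
- The use of Ruzsa distances to prove a capacity theorem is in the spirit of Abbe, Sandon, Shashkov and Viazovska [21].
- Proposition 3 uses Gowers's quasirandomness [22], the invariance principle [23], contraction estimates as in the fourth moment theorem [24], and the rotation argument of Kindler and O'Donnell [25].

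## 3 Mathematical model

### 3.1 Ciphertext of a flat-spectrum plaintext

The cipher of [3] multiplies a plaintext $x$ by $(MN)^{-1/2}\mathbf R_\Omega\mathbf U_1\mathrm{diag}(s)\mathbf U_2$ and adds Gaussian noise of variance $\sigma^2$. The operator $\mathbf R_\Omega$ selects a public set $\Omega$ of $M$ rows. The matrix $\mathbf U_1$ is an $m$-sequence Hadamard matrix, which equals $\mathbf W$ up to row and column permutations [26].

**Assumption 1.** The keystream $s$ is uniform on $\{\pm1\}^N$. The plaintext is chosen so that every entry of $\mathbf U_2x$ is $\sqrt{MN}$.

Both choices follow [3, Section 5.2]. The adversary sees
$$r_\omega=\widehat s(\omega)+\sigma e_\omega,\qquad\omega\in\Omega,$$
where the $e_\omega$ are independent standard Gaussians. Here $\mathrm{PNR}=N/\sigma^2$, and $\sigma=0$ is allowed. Put
$$c_{\rm S}=\tfrac12\log(1+\mathrm{PNR}),\qquad c_{\rm A}=\tfrac12\sqrt{n\ln n},\qquad c=\min\{c_{\rm S},c_{\rm A}\}.$$
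The *bit error rate* (BER) is the least expected fraction of wrong signs over all estimators of $s$ from $(\Omega,r)$.

### 3.2 An auxiliary model

The proof uses a family of models that become harder with a time parameter $\tau\ge0$. Fix $b\in\{0,1\}$, $\theta_0\in[0,1)$ and $x_0>0$. The unknown vector is
$$w_t=bs_t+u_ts'_t .$$
Here $s'$ is another uniform sign vector, and the $u_t$ are independent public bits of mean $\theta$. Coordinate $t$ is *active* if $u_t=1$. The set $\Omega$ is $\delta$-random, and the data are
$$D=\big(u,\ \Omega,\ (\widehat w(\omega)+\sigma_\tau e_\omega)_{\omega\in\Omega}\big),$$
with
$$\theta=1-(1-\theta_0)e^{-\tau},\qquad\delta=x_0e^{-\tau}/c,\qquad\sigma_\tau=\sigma e^{\tau/2}.$$

Later data can be simulated from earlier data by activating coordinates, discarding samples and adding noise. Hence $\mathrm{mmse}(\tau)=\mathbb E|w-\mathbb E[w\mid D]|^2$ is nondecreasing. The model is invariant under affine maps of $\mathbb F_2^n$ and under multiplication of $w$ by a character.

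## 4 Security analysis

Let $R_k=2^{-n}\sum_{j\le k}\binom nj$, and define
$$F(\delta)=\frac{\delta n}2-\sum_{k=0}^{n-1}(\delta-R_k)_+ .$$

**Theorem 1.** *Under Assumption 1, every fixed set $\Omega$ of $M\ge1$ rows satisfies*
$$I(s;r)\le\min\Big\{Mc_{\rm S},\ NF(M/N)+\tfrac M2\log(\pi e)\Big\}.$$
*Moreover, $F(\delta)\le\delta\sqrt{(n/2)\ln(1/\delta)}$.*

The proof is in Appendix A. A single exact coefficient has about $n/2$ bits of entropy. However, the coefficients satisfy many congruences modulo powers of 2, so most of these bits are shared.

**Remark 1.** For the parameters $N=1024$ and $M=48$ of [3], Theorem 1 gives at most 231 bits at every PNR. The flat spectrum matters. If the entries of $\mathbf U_2x$ are distinct powers of 2, one noiseless measurement determines $s$.

## 5 Threshold of keystream recovery

### 5.1 Main result

**Theorem 2.** *Under Assumption 1, let $\mathrm{PNR}\to\infty$, with $\mathrm{PNR}=\infty$ allowed. Let $\Omega$ be a uniformly random set of $M=(x+o(1))N/c$ rows, where $x>0$ is fixed. Then*
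$$\frac{I(s;r\mid\Omega)}N\to\min\{x,1\},\qquad
\mathrm{BER}\to\begin{cases}1/2,&x<1,\\0,&x>1.\end{cases}$$
*If $x<1$, the BER is bounded away from zero for every choice of $M$ rows.*

The proof is in Appendix F, after the proofs of the propositions below. Adding noise only hurts the adversary, so these propositions assume
$$c=c_{\rm S}\le c_{\rm A},\qquad c\to\infty.\tag{2}$$
We put $q=\lceil2^c\rceil$.

The plan is to study the difference $v$ between the unknown vector and a sample from its posterior. Suppose that recovery fails. Then a sum of boundedly many copies of $v$ has Fourier coefficients with nearly $c$ bits of entropy each. Symmetry shows that summing copies hardly increases this entropy. So one coefficient of $v$ already has nearly $c$ bits, and one more measurement is fully informative. This can continue only until the entropy of the keystream is used up.

### 5.2 Entropy of Fourier coefficients

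**Proposition 1.** *There is an absolute constant $C$ with the following property. Assume (2), fix $\beta\ge1$, and let $n$ be large. Every random $X\in\mathbb Z^N$ with $\mathbb E|X|^2\le4^\beta N$ satisfies*
$$H(X)\le CN+\frac\beta c\sum_\omega H\big([\widehat X(\omega)/\sigma]\big).$$

The term $CN$ makes this bound useless for a binary vector. We overcome it by building a vector of much larger entropy.

**Proposition 2.** *Assume (2). For $\eta,\gamma>0$ there is an integer $J$ such that the following holds for large $n$. Let $g$ be standard Gaussian in $\mathbb R^N$. Let $v\in\{-4,\dots,4\}^N$ be a random vector with $\mathbb E[vg^T]=\lambda\mathbf I$ and $\lambda\ge\eta$. Then some sum $X$ of at most $J$ copies of $v$, not necessarily independent, satisfies*
$$\frac1N\sum_\omega H\big([\widehat X(\omega)/\sigma]\big)\ge(1-\gamma)c.$$

### 5.3 Channels with affine symmetry

Let $\xi$ consist of three kinds of independent *sites*, identically distributed within each kind:

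- a variable with at most five values for each $t\in\mathbb F_2^n$;
- a bit for each $\omega\ne0$;
- a standard Gaussian $e_\omega$ for each $\omega\ne0$.

Every value of a finite site has probability at least $1/n$.

The affine group $G$ of $\mathbb F_2^n$ acts on $\xi$. It permutes the points $t$, permutes the frequencies dually, and changes the signs of the $e_\omega$ as it changes those of Fourier coefficients.

For a vector-valued function $f$, define the energy
$$\mathcal D(f)=\sum_{\text{finite sites }i}\mathbb E\,\mathrm{Var}_if+\mathbb E|\nabla_ef|^2 .$$

**Proposition 3.** *Assume (2). Let $a\in\mathbb Z_q$ have a $G$-invariant conditional law $p_\xi$ given $\xi$.*

*(i) If $\mathcal D(\sqrt{p_\xi})=O(c)$, then $I(a;\xi)=o(c)$.*

*(ii) Fix $\zeta\in(0,1)$. Let $T$ be a product of reversible Markov kernels on the sites, equal within each kind and of Ornstein–Uhlenbeck type on the Gaussians. Suppose that their nontrivial eigenvalues lie in $[0,1-\zeta]$. Let $a,a'$ be conditionally independent outputs at the two ends of a stationary step of $T$, and let $a''$ be an independent copy of $a$. If $\Delta:\mathbb Z_q^2\to[0,\log q]$ satisfies the triangle inequality, then*
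$$\mathbb E\Delta(a,a'')\le C\zeta^{-1/2}\,\mathbb E\Delta(a,a')+o(1).$$

### 5.4 Information in each measurement

**Proposition 4.** *Assume (2). Suppose that the auxiliary model has $\mathrm{mmse}(0)\ge\eta N$ for a fixed $\eta>0$. Then, at every fixed time $\tau_0\in(0,1)$,*
$$I(w;D\mid u,\Omega)\ge(x_0e^{-\tau_0}-o(1))N.$$

## 6 Conclusions

For a flat-spectrum plaintext and growing PNR, the partial Hadamard cipher hides the individual bits of a uniform keystream up to $M^*=N/c$ measurements. Beyond that point, it exposes almost all of them. Random rows are asymptotically optimal for the adversary. Reducing the noise stops helping once $\log\mathrm{PNR}$ reaches $\sqrt{n\ln n}$.

We have not shown that every bit can be recovered at the threshold. We also leave open whether recovery near the threshold is possible in polynomial time.

## Appendices

### A Proof of Theorem 1

Each $r_\omega$ has variance $N+\sigma^2$, which gives $I(s;r)\le Mc_{\rm S}$.

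For the second bound, expand $(-1)^{\omega\cdot t}=\prod_i(1-2\omega_it_i)$ to obtain
$$\mathbf W=\mathbf Z\,\mathrm{diag}\big((-2)^{|S|}\big)\mathbf Z^T,\qquad\mathbf Z(\omega,S)=\prod_{i\in S}\omega_i,\quad S\subseteq\{1,\dots,n\}.$$
The matrix $\mathbf Z$ is unimodular. Let $L_\Omega=\mathbf R_\Omega\mathbf W\mathbb Z^N$. Its determinant is the greatest common divisor of the maximal minors:
$$\det L_\Omega=\gcd_{|\mathcal S|=M}\Big(2^{\sum_{S\in\mathcal S}|S|}\det\mathbf Z_{\Omega,\mathcal S}\Big).\tag{3}$$
The $M$ smallest values of $|S|$ sum to $\sum_{k<n}(M-NR_k)_+$. Hence
$$\log\det L_\Omega\ge Mn/2-NF(M/N).$$

Every point of $\mathbb R^M$ has the form $\mathbf R_\Omega\mathbf Wy$. Rounding the entries of $y$ independently and without bias shows that $L_\Omega$ has squared covering radius at most $MN/4$.

Let $Y=\mathbf R_\Omega\mathbf W(\mathbf 1-s)/2\in L_\Omega$, and let $V$ be independent and uniform on the Voronoi cell of $L_\Omega$. Then $Y+V$ has total variance at most $MN/2$ and differential entropy $H(Y)+\log\det L_\Omega$. The Gaussian entropy bound gives
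$$I(s;r)\le H(Y)\le\tfrac M2\log(\pi eN)-\log\det L_\Omega ,$$
as required.

Finally, $F(\delta)/\delta$ is the mean of $n/2-\mathrm{Bin}(n,1/2)$ over its upper tail of mass $\delta$. By Jensen's inequality, it is at most $\ln(1/\delta)/z+zn/8$ for every $z>0$. Optimizing over $z$ completes the proof. □

### B Proof of Proposition 1

Put $\delta=\beta/c$. Give the frequencies independent uniform labels in $[0,1]$, and let $\Omega$ consist of those with label at most $\delta$. The labels are independent of $X$.

*Step 1: determinants.* For $A\subseteq\mathbb F_2^n$, let
$$\Lambda_A=\{v\in\mathbb Z^N:\widehat v=0\text{ on }A\},\qquad f(A)=\log\det\Lambda_A\ge0 .$$
Note that $f(\emptyset)=f(\mathbb F_2^n)=0$.

For $\omega\notin A$, the group $\{\widehat v(\omega):v\in\Lambda_A\}$ contains $N$. It therefore equals $2^{\kappa(\omega|A)}\mathbb Z$, where $\kappa(\omega|A)\in\{0,\dots,n\}$ is nondecreasing in $A$. Since a character has length $\sqrt N$,
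$$f(A\cup\{\omega\})-f(A)=n/2-\kappa(\omega|A).\tag{4}$$
Adding the elements of $\Omega$ one at a time gives $f(\Omega)=|\Omega|n/2-\log\det L_\Omega$. It also shows that $\det L_\Omega$ is a power of 2.

Let $\mathrm{rk}_k(\Omega)$ be the rank over $\mathbb F_2$ of $\mathbf Z$ restricted to rows in $\Omega$ and columns with $|S|\le k$. In (3), choose a column basis modulo 2 greedily by increasing $|S|$. Its minor is odd, so
$$\log\det L_\Omega\le\sum_{k<n}\big(|\Omega|-\mathrm{rk}_k(\Omega)\big).$$

The columns with $|S|\le k$ generate a Reed–Muller code, which is affine invariant, so we can argue as in [20]. Let $\mu_k(p)$ be the probability that row $0$ is spanned by a $p$-random set of the other rows. Then
$$\mathbb E\big[|\Omega|-\mathrm{rk}_k(\Omega)\big]=N\int_0^\delta\mu_k,\qquad\int_0^1\mu_k=1-R_k .$$
If $\mu_k(\delta)\le1/2$, Fact 1 gives $\int_0^\delta\mu_k\le C/n$. Otherwise it gives $\int_\delta^1(1-\mu_k)\le C/n$. In both cases, $\int_0^\delta\mu_k\le(\delta-R_k)_++C/n$. Thus
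$$\bar f:=\mathbb Ef(\Omega)/N\ge F(\delta)-C.$$

Fix $\gamma\in(0,1)$ and let $k=\lceil n/2-(1-\gamma)c\rceil$. If $c\le\sqrt n$, then $R_k$ is bounded below while $\delta\to0$. If $\sqrt n<c\le c_{\rm A}$, the de Moivre–Laplace estimate gives
$$R_k\ge n^{-(1-\gamma)^2/2-o(1)}\ge\delta .$$
In either case, $F(\delta)\ge\delta(n/2-k)$ for large $n$. Hence $F(\delta)\ge\beta-o(1)$ and $\bar f\ge\beta-C$.

*Step 2: a lower bound for all $A$.* Let $A_\omega$ be the set of frequencies whose labels are smaller than that of $\omega$. Define
$$y_\omega=\mathbb E[\kappa(\omega|A_\omega)\mid\Omega]-n/2 .$$
By (4), $\sum_\omega y_\omega=0$ and $\sum_{\omega\in\Omega}y_\omega=-f(\Omega)$. Since $\kappa(\omega|A_\omega\cap A)\le\kappa(\omega|A_\omega)$, we also have
$$f(A)\ge\sum_{\omega\notin A}y_\omega\qquad\text{for every }A.\tag{5}$$

Each of the $n$ events $\{\kappa(0|A)\ge k\}$ satisfies the hypotheses of Fact 1. So the mean absolute deviation of $\kappa(0|A)$ for a $p$-random $A$, integrated over $p$, is at most $C$. Multiplication by characters gives the same bound at every frequency. By Jensen's inequality, $\mathbb E|y_\omega-\bar y_\omega|\le C$, where
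$$\bar y_\omega=\mathbb E[y_\omega\mid\mathbf 1_{\omega\in\Omega}]=\begin{cases}-\bar f/\delta,&\omega\in\Omega,\\ \bar f/(1-\delta),&\omega\notin\Omega.\end{cases}$$

Put $\rho=\beta/\max\{\beta,\bar f\}$. The number $\rho\bar y_\omega+c\mathbf 1_{\omega\in\Omega}$ is nonnegative on $\Omega$ and at least $\beta-C$ elsewhere. Therefore
$$S_\Omega=\sum_\omega\big(\beta-\rho y_\omega-c\mathbf 1_{\omega\in\Omega}\big)_+$$
has expectation at most $CN+\delta\beta N$. For large $n$, this is at most $CN$ after enlarging $C$.

*Step 3: counting lattice points.* Let $\Gamma$ be $\mathbb Z^N$ with the quadratic form
$$Q(v)=|v|^2+\sigma^{-2}\sum_{\omega\in\Omega}\widehat v(\omega)^2 .$$
This form stretches the characters in $\Omega$ by $2^c$. By (5) and $f\ge\rho f$, the log-determinant of $\Lambda_A$ in $\Gamma$ satisfies
$$f(A)+c|\Omega\setminus A|\ge\beta\,\mathrm{rank}\,\Lambda_A-S_\Omega.\tag{6}$$

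Translations of $\mathbb F_2^n$ are isometries of $\Gamma$, and every translation-invariant subspace is spanned by characters. Hence each $\Gamma_i$ in Fact 2 is some $\Lambda_A$. Let $d_i$ be the rank of $\Gamma_i/\Gamma_{i-1}$. Applying (6) to the last $\Gamma_i$ with $\alpha_i<\beta$, if there is one, gives
$$\sum_id_i(\beta-\alpha_i)_+\le S_\Omega .$$

Now let $L$ be stable of rank $d$, with Voronoi cell $V$, and let $z\ge1$. The symmetry of $V$ and Fact 2 give
$$(\sqrt\pi z)^d=\sum_{v\in L}\int_Ve^{-|v+y|^2/z^2}dy\ge e^{-Cd}\sum_{v\in L}e^{-|v|^2/z^2}.$$
For $z<1$, we bound the last sum by its value at $z=1$. By Poisson summation, the Gaussian mass of a lattice coset is at most that of the lattice. We may therefore multiply these bounds along the chain:
$$\log\sum_{v\in\mathbb Z^N}e^{-Q(v)/4^\beta}\le CN+S_\Omega.\tag{7}$$

*Step 4: entropy.* Let $Y=([\widehat X(\omega)/\sigma])_{\omega\in\Omega}$, and let $X'$ be a conditionally independent copy of $X$ given $(\Omega,Y)$. Then $\mathbb EQ(X-X')\le(4^{\beta+1}+1)N$. Gibbs' inequality and (7) give
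$$H(X\mid\Omega,Y)\le H(X-X'\mid\Omega)\le CN.$$
Adding the bound $H(Y\mid\Omega)\le\delta\sum_\omega H([\widehat X(\omega)/\sigma])$ completes the proof. □

### C Proof of Proposition 2

Fix an integer $B>5$, and put $\rho=\lambda/(8B)$ and $m=\lceil\rho^{-4}\rceil$. Write $g=\rho y+\sqrt{1-\rho^2}\,z$ with independent standard Gaussian vectors $y,z$. Generate $v$ from its conditional law given $g$. The Hermite expansion of $\mathbb E[v\mid g]$ gives
$$\big\|\mathbb E[v\mid y]-\mathbb Ev-\lambda\rho y\big\|_2\le4\rho^2\sqrt N .$$

Let $S$ be the sum of $m$ copies of $v$ that are conditionally independent given $y$. Put $\ell=m\lambda\rho$. Then
$$\|S-\mathbb ES-\ell y\|_2\le4(m\rho^2+\sqrt m)\sqrt N\le\ell\sqrt N/B.$$

Take independent copies $(y_i,S_i)$ of $(y,S)$, and let $X_j=\sum_{i=1}^jB^iS_i$. Summing a geometric series gives
$$\big\|(X_j-\mathbb EX_j)/(\ell B^j)-y_j\big\|_2\le5\sqrt N/B .$$
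The Gaussian rate-distortion bound yields $I(y_j;X_j)\ge N\log(B/5)$. Also,
$$H(X_j)=H(X_{j-1})+I(S_j;X_j)\ge H(X_{j-1})+I(y_j;X_j).$$
Hence $H(X_j)\ge jN\log(B/5)$.

Subtract from $X_j$ an integer vector nearest to its mean. The result satisfies the hypothesis of Proposition 1 with $\beta=j\log B+C(\eta,B)$. This shift changes the entropy of each rounded coefficient by $O(1)$. Thus
$$\frac1{Nc}\sum_\omega H\big([\widehat X_j(\omega)/\sigma]\big)\ge\frac{j\log(B/5)-C}{j\log B+C(\eta,B)}-o(1).$$
Choose $B$ large, and then $j$ large. Counted with repetition, the number of copies of $v$ in $X_j$ is bounded in terms of $\eta$ and $\gamma$. □

### D Proof of Proposition 3

Call a quantity *negligible* if it is $2^{-\Omega(n)}$, and write $\approx$ for equality up to negligible norm. By (2), $c\log n=o(n)$. So a negligible quantity remains negligible after multiplication by $n^{O(c)}$.

At each finite site, choose an orthonormal basis of mean-zero functions, using the same basis within each kind. Expand functions of $\xi$ in products of these basis functions and Hermite polynomials in the $e_\omega$. The *degree* of such a product is its number of finite sites plus its Hermite degree. Then $\mathcal D(f)$ is the sum of the squared coefficients of $f$, weighted by degree.

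For a polynomial $P$, let $P(g)$ be the result of replacing the basis functions by independent standard Gaussians. The vector $g$, which includes the $e_\omega$, lies in an orthogonal representation $\mathcal H$ of $G$. Throughout this appendix, $K=O(c)$ and $K\to\infty$.

**Lemma 1.** *Let $P$ be a $G$-invariant, $\mathbb R^q$-valued polynomial of degree at most $K$, with $\|P\|_2\le1$. For every nonempty closed convex set $\mathcal C$,*
$$\mathbb E\,\mathrm{dist}(P(\xi),\mathcal C)^2\approx\mathbb E\,\mathrm{dist}(P(g),\mathcal C)^2 .$$

*Proof.* We follow [23]. The squared distance has a 2-Lipschitz gradient. Gaussian smoothing at scale $h$ changes it by at most $qh^2$ and bounds its third derivative by $C/h$.

Let $P_i$ be the part of $P$ that involves the finite site $i$. Then $\sum_i\|P_i\|_2^2\le K$, and invariance gives $\|P_i\|_2^2\le K/(N-1)$.

Replace the sites one at a time. The first two moments agree, so Taylor's formula bounds the error at site $i$ by $Ch^{-1}\mathbb E|P_i|^3$. Hypercontractivity [23] gives $\mathbb E|P_i|^3\le(Cn)^K\|P_i\|_2^3$ at every stage. With $h=N^{-1/6}$, the total error is negligible. □

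**Lemma 2.** *Fix $k\ge1$. There is an event $\mathcal E$ for $g$, of probability $1-o(1)$, with the following property. For every real $G$-invariant polynomial $P$ of degree at most $K$ with $\|P\|_2\le1$, there is a random variable $P'$ such that*
$$\|P(g)\mathbf 1_{\mathcal E}-P'\|_2\approx0,\qquad\|P'\|_4\le K^{O_k(1)}3^{K/(2k)}.$$

*Proof.* We use two properties of $G$.

First, the invariant tensors of order at most $k$ form a space of dimension $D_k=O_k(1)$. Indeed, the orbit of a tuple of points $t_i$ and frequencies $\omega_j$ is determined by the affine relations among the points, the linear relations among the frequencies, and the values $\omega_j\cdot(t_i-t_1)$.

Second, every nontrivial irreducible representation of $G$ has dimension at least $d_0=N/2-1$. If translations act nontrivially, all their $N-1$ nontrivial characters occur. Otherwise we have a faithful representation of the simple group $\mathrm{GL}(n,2)$, and the same argument applies to its affine subgroup in dimension $n-1$.

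For a set $A$ of tensor positions, let $\Pi_A$ average the action of $G$ on those positions. Let $U$ be an invariant tensor, and view $(\mathbf I-\Pi_A)U$ as a matrix between $A$ and the remaining positions. Its nonzero singular values have multiplicity at least $d_0$, so
$$\|(\mathbf I-\Pi_A)U\|_{\rm op}\le d_0^{-1/2}|U|.\tag{8}$$

*Step 1: decomposition by partitions.* For any sets $A,B$ of positions,
$$\|\Pi_A(\mathbf I-\Pi_{A\cap B})\Pi_B\|_{\rm op}\le1/d_0 .$$
To see this, fix the irreducible type $V$ carried by $A\cap B$. Up to multiplicity spaces, the two projections select the invariant lines in the first two and the last two factors of $V^*\otimes V\otimes V^*$. Their product has norm $1/\dim V$.

For a partition $\pi$ of at most $K$ positions, put $\Pi_\pi=\prod_{A\in\pi}\Pi_A$. Telescoping the preceding bound gives $\Pi_\pi\Pi_{\pi'}\approx\Pi_{\pi\wedge\pi'}$, where $\pi\wedge\pi'$ is the common refinement.

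Define self-adjoint operators $Q_\pi$ by Möbius inversion:
$$\Pi_\pi=\sum_{\pi'\text{ refines }\pi}Q_{\pi'} .$$
Each $Q_\pi$ factors over the blocks of $\pi$. The number of partitions and the Möbius coefficients are at most $K^{O(K)}$. Hence $Q_\pi Q_{\pi'}\approx\mathbf 1_{\pi=\pi'}Q_\pi$. Likewise, $\Pi_AQ_\pi\approx Q_\pi$ if $A$ is a union of blocks, and $\Pi_AQ_\pi\approx0$ otherwise.

Let $\mathrm{Lo}_A$ be the sum of $Q_\pi$ over partitions of $A$ into blocks of size at most $k$. Let $\mathrm{Hi}_A$ be the corresponding sum for blocks of size greater than $k$. Both are approximate projections, and $\mathrm{Lo}_A\mathrm{Hi}_A\approx0$ when $A\ne\emptyset$.

*Step 2: separating the small blocks.* Write $\mathcal I_j(U)$ for the Wick polynomial of a tensor $U$ of order $j$. For symmetric $U$, we have $\|\mathcal I_j(U)\|_2^2=j!|U|^2$. We use the standard product and diagram formulas [27].

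At the cost of a factor $K+1$, we may assume $P=\mathcal I_j(U)$ with $U$ symmetric and invariant. Then
$$U=\sum_{A\subseteq\{1,\dots,j\}}U_A,\qquad U_A=(\mathrm{Lo}_A\otimes\mathrm{Hi}_{A^c})U,\qquad\sum_A|U_A|^2\approx|U|^2 .$$

For each $l\le K$, take orthonormal eigenvectors $V_\nu$ of $\mathrm{Lo}$ on the symmetric tensors of order $l$, keeping those with eigenvalue above $1/2$. They are polynomials in the invariant tensors of order at most $k$. So there are at most $(K+1)^{D_k}$ of them in total, and they do not depend on $P$.

For $A=\{1,\dots,l\}$, we have $U_A\approx\sum_\nu V_\nu\otimes U_\nu$, where $U_\nu$ is the contraction of $U_A$ with $V_\nu$. Each $U_\nu$ is symmetric and invariant, and $\mathrm{Hi}\,U_\nu\approx U_\nu$. Define
$$h_\nu=\mathcal I_l(V_\nu)/\sqrt{l!},\qquad P_\nu=\binom jl\sqrt{l!}\;\mathcal I_{j-l}(U_\nu).$$
Then $\|h_\nu\|_2=1$ and $\|P_\nu\|_2^2=\binom jl\,j!\,|U_\nu|^2\le1+o(1)$.

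Every contraction of $V_\nu$ with $U_\nu$ along a nonempty set $B$ is negligible. The part with $\mathbf I-\Pi_B$ inserted is negligible by (8). For the other part, use
$$\Pi_BV_\nu\approx\mathrm{Lo}_BV_\nu,\qquad\Pi_BU_\nu\approx\mathrm{Hi}_BU_\nu,\qquad\mathrm{Lo}_B\mathrm{Hi}_B\approx0 .$$
The product formula therefore gives, with $\nu$ now ranging over all orders $l\le j$,
$$P\approx\sum_\nu h_\nu P_\nu\quad\text{in }L^2.\tag{9}$$

*Step 3: fourth moments.* Let $m=j-l$. A diagram for $\mathbb E\,\mathcal I_m(U_\nu)^4$ joins four tensors by six bundles of edges. Opposite bundles have equal sizes $m_1,m_2,m_3$, whose sum is $m$. There are $m!^2\binom m{m_1,m_2,m_3}^2$ diagrams of this type.

By (8), inserting $\Pi$ on each bundle changes the value of a diagram negligibly. After these insertions, Cauchy–Schwarz bounds the value by $|\Pi_{A_1}\Pi_{A_2}\Pi_{A_3}U_\nu|^4$, where the $A_i$ partition the positions and $|A_i|=m_i$. Up to negligible terms, it follows that
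$$\|\mathcal I_m(U_\nu)\|_4^2\le m!\sum_{(A_1,A_2,A_3)}|\Pi_{A_1}\Pi_{A_2}\Pi_{A_3}U_\nu|^2=m!\sum_\pi3^{\#\pi}\langle U_\nu,Q_\pi U_\nu\rangle .$$
Only partitions whose blocks all have size greater than $k$ contribute more than negligibly. They have at most $K/k$ blocks. Hence $\|P_\nu\|_4\le2\cdot3^{K/(2k)}$.

Finally, let $\mathcal E=\{\max_\nu|h_\nu|\le(K+1)^{D_k+1}\}$. Its probability tends to 1 by Chebyshev's inequality. By (9), we can take $P'=\mathbf 1_{\mathcal E}\sum_\nu h_\nu P_\nu$. □

*Proof of (i).* Fix $\gamma>0$, and let $p$ be the law of $a$. The vector $f=\sqrt{p_\xi}$ has length 1. The energy bound gives $K=O(c)$ such that the part $P$ of $f$ of degree at most $K$ satisfies $\|f-P\|_2\le\gamma$. Its coordinates satisfy $\|P_z\|_2^2\le p(z)$ for $z\in\mathbb Z_q$.

Lemma 1, applied to the unit ball, gives $\|P(g)\mathbf 1_{\mathcal E^c}\|_2\le\gamma+o(1)$.

Put $L=2^{\gamma c}$, and let $\mathcal C$ be the box $\{y:|y_z|\le L\sqrt{p(z)}\text{ for all }z\}$. Choose a fixed $k$ with $3^{2K/k}\le L$. Apply Lemma 2 to each $P_z/\sqrt{p(z)}$, and use $(|y|-L)_+^2\le y^4/L^2$. This gives
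$$\mathbb E\big[\mathrm{dist}(P(g),\mathcal C)^2\mathbf 1_{\mathcal E}\big]\le K^{O_k(1)}/L+o(1)=o(1).$$
A second use of Lemma 1 yields $\|\mathrm{dist}(f,\mathcal C)\|_2\le2\gamma+o(1)$. Consequently,
$$\Pr\{p_\xi(a)>4L^2p(a)\}\le16\gamma^2+o(1).$$
On this event, we bound $\log(p_\xi(a)/p(a))$ by $\log(1/p(a))$. We obtain
$$I(a;\xi)\le2\gamma c+(16\gamma^2+o(1))\log q+O(1).$$
Since $\gamma$ is arbitrary, (i) follows.

*Proof of (ii).* Choose the site bases to diagonalize $T$. Let $P$ be the truncation of $Tp_\xi$ at a degree $K=O(c)$ with $(1-\zeta)^K\le q^{-3}$. Let $p^*(g)$ be the point of the probability simplex nearest to $P(g)$. By Lemma 1, $\|p^*(g)-P(g)\|_2=O(q^{-3})$.

Let $g,g'$ have coordinatewise correlations equal to the corresponding eigenvalues. Draw outputs from $p^*(g)$ and $p^*(g')$. Their joint law is within $O(1/q)$ in total variation of the joint law of the original outputs three steps of $T$ apart. Their expected $\Delta$-distance is therefore at most $3\mathbb E\Delta(a,a')+o(1)$.

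Put $m=\lceil\pi/(2\sqrt\zeta)\rceil$. For each eigenvalue $\lambda\in[0,1-\zeta]$, there are unit vectors $z_0,\dots,z_{2m}\in\mathbb R^3$ with consecutive inner products $\lambda$ and $z_0\perp z_{2m}$. To construct them, space the even-indexed vectors equally along a quarter circle. Their spacing is at most $\arccos\lambda$, so the odd-indexed vectors can be inserted.

Using these Gram matrices coordinatewise, we obtain a sequence $g_0,\dots,g_{2m}$ with independent endpoints, in which every consecutive pair has the law of $(g,g')$. Draw an output at each step and apply the triangle inequality. This gives
$$\mathbb E\Delta(a,a'')\le6m\,\mathbb E\Delta(a,a')+o(1).\qquad\square$$

### E Proof of Proposition 4

In Steps 1–3, we condition on $0\notin\Omega$. Constants may depend on $\tau_0$ and $\theta_0$. Let $r_0=\widehat w(0)+\sigma e_0$ be one more measurement, and put
$$\varphi(\tau)=I(w;r_0\mid D).$$
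This function is smooth and nondecreasing for $\tau>0$, and $0\le\varphi\le c+1$.

Draw $\tilde r_0$ from the conditional law of $r_0$ given $D$, using fresh randomness. Define
$$a=\big[(\widehat w(0)-\tilde r_0)/\sigma\big]\bmod q,\qquad\xi=\big((u_t,w_t)_t,\ (\mathbf 1_{\omega\in\Omega},e_\omega)_{\omega\ne0}\big).$$
The conditional law $p_\xi$ of $a$ is $G$-invariant. Its unconditional law $p$ is symmetric under negation.

We repeatedly use the fact that an integer variable with bounded second moment has bounded entropy. Thus rounding, adding a Gaussian of variance $O(\sigma^2)$ before rounding, and reducing modulo $q$ change the entropies below by $O(1)$. In particular,
$$H(a\mid\xi)=H([r_0/\sigma]\mid D)+O(1)=\varphi+O(1).\tag{10}$$

*Step 1: energy.* We claim that
$$\mathcal D(\sqrt{p_\xi})\le C\varphi'(\tau).\tag{11}$$
The derivative is a sum of nonnegative contributions from the sites, which we treat by kind. Recall that squared Hellinger distance is at most relative entropy. Also, passing from $\tilde r_0$ to $a$ increases neither relative entropy nor Fisher information.

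- The bit at $\omega$ contributes $\delta\,I(r_0;r_\omega\mid D)$, where $D$ omits the measurement $r_\omega$. This mutual information bounds the mean squared Hellinger distance between the laws $p_\xi$ with and without that measurement. The site variance is $\delta(1-\delta)$ times this mean squared distance.
- The site $t$ contributes $(1-\theta)I(r_0;s'_t\mid D,u_t=1)$. Revealing $s'_t$ and subtracting it produces the model with $u_t=0$, and the subtraction does not alter $a$. So this term controls the Hellinger distances along the transitions $(0,bs_t)\to(1,bs_t+s'_t)$. These transitions form a connected graph on at most five states, so they control the site variance.
- By de Bruijn's identity, the noise contributes a constant multiple of $\sigma_\tau^2\,\mathbb E|\nabla\ln p(r_0\mid D)|^2$. Here $p(r_0\mid D)$ is the conditional density, and the gradient is in the measured values. This term controls $\mathbb E|\nabla_e\sqrt{p_\xi}|^2$.

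This proves (11).

Fix $\varepsilon\in(0,\tau_0/4)$. Averaging over $[\tau_0/2,3\tau_0/4]$ gives a time $\tau$ such that
$$\varphi'(\tau)+\varphi'(\tau+\varepsilon)+\frac{\varphi(\tau+\varepsilon)-\varphi(\tau)}\varepsilon\le Cc,$$
with $C$ independent of $\varepsilon$. We work at this time and mark objects at time $\tau+\varepsilon$ by a superscript $+$. Proposition 3(i) gives
$$I(a;\xi)=o(c),\qquad I(a^+;\xi^+)=o(c).\tag{12}$$

*Step 2: nearby inputs.* Couple the two times by the simulation of Section 3.2, so that $w^+=w+z$. Draw $a$ and $a^+$ conditionally independently.

Up to rounding, $a-a^+$ is $(\tilde r_0^+-\tilde r_0-\widehat z(0))/\sigma$. Given $D^+$, the variables $\tilde r_0^+$ and $\tilde r_0+\widehat z(0)$ are independent, and both have the conditional law of $r_0^+$. Their difference therefore has the law of $\tilde r_0^+-r_0^+$, which gives
$$H(a-a^+)\le H(a^+)+O(1).\tag{13}$$
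Together with (10) and (12), this yields
$$\mathbb E\,d(p_\xi,p^+_{\xi^+})\le(C\varepsilon+o(1))c .$$

Let $\xi'$ be a conditionally independent copy of $\xi$ given $\xi^+$. By the triangle inequality,
$$\mathbb E\,d(p_\xi,p_{\xi'})\le(C\varepsilon+o(1))c.\tag{14}$$

The kernel $\xi\to\xi'$ is a product of reversible, positive semidefinite kernels. At frequency bits and Gaussian sites, the nontrivial eigenvalues are at most $e^{-\varepsilon}$. At a site $t$, every transition of the connected graph from Step 1 has probability at least $\varepsilon/C$. Active states stay fixed and have probability at least $1/C$. Hence
$$\mathbb E\,\mathrm{Var}(h(\xi_t)\mid\xi_t^+)\ge(\varepsilon/C)\,\mathrm{Var}\,h(\xi_t)$$
for every function $h$. So Proposition 3(ii) applies with $\zeta=\varepsilon/C$.

*Step 3: independent inputs.* Let $\xi^*$ be a conditionally independent copy of $\xi$ given $a$. Draw fresh outputs $a_1\sim p_\xi$ and $a_2\sim p_{\xi^*}$.

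The argument for (13), with no time increment, bounds both $H(a_1-a)$ and $H(a-a_2)$ by $H(a)+O(1)$. Also,
$$H(a\mid\xi,\xi^*)\ge H(a)-2I(a;\xi).$$
Applying (1) conditionally on $(\xi,\xi^*)$ gives
$$\mathbb E\,d(p_\xi,p_{\xi^*})\le3I(a;\xi)+O(1)=o(c).\tag{15}$$

For $z_1,z_2\in\mathbb Z_q$, define $\Delta(z_1,z_2)=\mathbb E\,d(p_{\xi_1},p_{\xi_2})$, where the $\xi_i$ are independent and have the laws of $\xi$ given $a=z_i$. This function satisfies the triangle inequality.

By (14) and (15), $\mathbb E\Delta(a,a')\le(C\varepsilon+o(1))c$. Proposition 3(ii) now gives, for an independent copy $(\xi'',a'')$,
$$\mathbb E\,d(p_\xi,p_{\xi''})=\mathbb E\Delta(a,a'')\le(C\sqrt\varepsilon+o(1))c .$$
Since $H(a-a'')\le H(a-a''\mid\xi,\xi'')+2I(a;\xi)$, we conclude that
$$d(p,p)\le(C\sqrt\varepsilon+o(1))c.\tag{16}$$

Suppose that $a_1,\dots,a_j$ each have law $p$, with arbitrary dependence. By (1) and the symmetry of $p$, the entropy of their sum exceeds by at most $d(p,p)$ that of the sum with one term replaced by an independent copy. Replace all the terms in turn, and then use the concavity in Fact 3. This gives
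$$H(a_1+\dots+a_j)\le H(a)+2j\,d(p,p).\tag{17}$$

*Step 4: conclusion.* Remove the conditioning on $0\notin\Omega$. Let $v=w-\tilde w$, where $\tilde w$ is a fresh sample from the posterior given $D$.

Generate each $w_t$ as an odd nondecreasing function, depending on $u_t$, of a standard Gaussian $g_t$. The support of $w_t$ given $u_t$ is $\{0\}$, $\{\pm1\}$ or $\{0,\pm2\}$. In each case, $\mathbb E[g_t\mid w_t,u_t]$ is $w_t$ times a factor of at least $1/2$ that depends only on $u_t$.

The law of $(g,v)$ is invariant under translations and under multiplication by characters. Hence $\mathbb E[vg^T]=\lambda\mathbf I$, with
$$\lambda\ge\frac{\mathrm{mmse}(\tau)}{2N}\ge\frac\eta2 .$$

Fix $\gamma>0$, and take $J$ and $X$ from Proposition 2. The integer $J$ does not depend on $\varepsilon$.

For every $\omega$ and a fresh standard Gaussian $e$, the variable $[\widehat v(\omega)/\sigma-e]\bmod q$ is within total variation $\delta=o(1)$ of $a$. So, up to a term of entropy $o(c)$, the integer $[\widehat X(\omega)/\sigma]$ is determined by a sum of at most $J$ variables of law $p$. Proposition 2, together with (10), (12), (16) and (17), gives
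$$(1-\gamma)c\le\varphi(\tau)+(CJ\sqrt\varepsilon+o(1))c .$$
Since $\varphi(\tau)\le\varphi(\tau_0)$, letting $\varepsilon\to0$ and then $\gamma\to0$ shows that $\varphi(\tau_0)\ge(1-o(1))c$.

Finally, hold $\theta$ and the noise at their values at time $\tau_0$, and raise the sampling density from $0$ to $x_0e^{-\tau_0}/c$. By symmetry, the derivative of $I(w;D\mid u,\Omega)$ is $N$ times the conditional information in one more measurement. That information decreases with the density. It is therefore at least $\varphi(\tau_0)-O(1)$ throughout, where the $O(1)$ accounts for replacing $\sigma$ by $\sigma_{\tau_0}$. Integration completes the proof. □

### F Proof of Theorem 2

If $c=c_{\rm A}$, then $N/M=n^{1/2+o(1)}$, so $\sqrt{(n/2)\ln(N/M)}=(1+o(1))c$. Whichever term attains the minimum defining $c$, Theorem 1 therefore gives
$$I(s;r)\le(x+o(1))N\quad\text{for every }\Omega.\tag{18}$$
Fano's inequality proves the last assertion of the theorem.

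Fix $x_0<x$. An $(x_0/c)$-random set can be coupled to lie inside $\Omega$ with probability $1-o(1)$. We may also add noise until (2) holds. So the auxiliary measurements can be simulated from the actual ones, at a cost of $o(N)$ in information and in mean squared error.

*The case $x>1$.* Suppose that the BER stays bounded away from zero along a subsequence. Take $b=1$, $\theta_0=0$ and $1<x_0<x$. Then $\mathrm{mmse}(0)\ge\eta N$ along that subsequence, for some $\eta>0$. Proposition 4 gives
$$x_0e^{-\tau_0}-o(1)\le\frac{H(w\mid u)}N=1+\frac\theta2\le1+\frac{\tau_0}2 .$$
This is false for small $\tau_0$. Hence $\mathrm{BER}\to0$, and Fano's inequality gives $I(s;r\mid\Omega)/N\to1$.

*The case $x<1$.* Take $b=0$ and $\theta_0\in(x,1)$, and identify $s'$ with the keystream $s$. Let $U$ be the active set. The auxiliary data can be simulated by an adversary who is also told $U$ and $s_{U^c}$.

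By (18), $H(w\mid D)\ge(\theta_0-x-o(1))N$ at time $0$. So $\mathrm{mmse}(0)\ge\eta N$ for some $\eta>0$. At time $\tau_0$, Proposition 4 gives
$$I(s_U;r\mid s_{U^c},U,\Omega)\ge(x_0e^{-\tau_0}-o(1))N.$$
The chain rule and the independence of the keystream bits now yield
$$(x+o(1))N\ge I(s;r\mid\Omega)\ge(1-\theta)\sum_tI(s_t;r\mid\Omega)+(x_0e^{-\tau_0}-o(1))N.$$

Here $1-\theta\ge(1-\theta_0)/e$. Letting $x_0\to x$ and $\tau_0\to0$ gives
$$\frac{I(s;r\mid\Omega)}N\to x,\qquad\sum_tI(s_t;r\mid\Omega)=o(N).$$
The second statement implies $\mathrm{BER}\to1/2$.

The limit of the mutual information at $x=1$ follows by monotonicity in $M$. □
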